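# Limits of frequency control for magneto-elastic $N$-link swimmers in a small oscillating field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar chains of magnetized links joined by springs, described by Resistive Force Theory and driven by a field $(1,\epsilon u(t))$ with $u$ periodic and $|u|\le1$. All results concern the coefficient of $\epsilon^2$ in the mean velocity. The link length and the spring constant are fixed, the drag coefficients and magnetic moments range over a fixed compact positive interval, and the number of links is free. We consider the best speed at which one swimmer can reverse its direction $n$ times as the frequency increases, and the best speed at which $n$ non-interacting swimmers can be given independent velocities. We prove that both equal $e^{-\pi\sqrt{n/2}}$ up to powers of $n$. This rate is reached by very long swimmers whose links differ only by a weak modulation of the magnetization. We also determine, up to polynomial factors, which velocities can be prescribed at $n$ sufficiently low frequencies.

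## 1. Introduction

A uniform magnetic field is a convenient way to power a micro-robot, but every robot in the fluid receives the same signal. A common remedy is to let the frequency carry the instruction, so that a swimmer goes forward at one frequency and backward at another, or answers a frequency that its neighbours ignore.

For flexible swimmers, the dependence on frequency was computed at small amplitude by Gutman and Or (2014) for two links. Alouges, DeSimone, Giraldi and Zoppello (2016) treated three links, using the $N$-link model of Alouges et al. (2015). They showed that the field $(1,\epsilon\sin\omega t)$ moves a swimmer with a head by a distance of order $\epsilon^2$ per period. This distance tends to zero at both ends of the frequency axis, which points to an optimal frequency. The local controllability questions raised in that paper were later studied by Moreau (2019) and Giraldi et al. (2019).

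Richer responses have been obtained for particular devices. Khalil et al. (2018) built a two-tailed magnetic swimmer that reverses with the frequency, and Levillain et al. (2024) obtained reversal for a swimmer made of spheres and springs. Selective actuation was studied by Mahoney et al. (2014), Katsamba and Lauga (2016), and Lequy and Menzel (2026). We are not aware of a bound on such effects that holds over all designs of a flexible swimmer, or of a construction showing what the best design achieves.

This paper provides both for the small-amplitude regime of Alouges et al. (2016). We keep their hydrodynamic model and their constant longitudinal field. We allow any number of links, with drag coefficients and positive magnetic moments in a fixed range. At order $\epsilon^2$, the best speed compatible with $n$ reversals, or with independent control of $n$ non-interacting swimmers, is
$$\exp\big(-\pi\sqrt{n/2}+O(\log n)\big)$$
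(Theorem 1). This rests on a description of the possible responses (Theorem 2). At $n$ sufficiently low frequencies, and up to polynomial factors, the velocity divided by $\sqrt\omega$ is exactly as free as a bounded holomorphic function on a half-plane.

Several ingredients are borrowed. Using analyticity to limit the response of a passive system is classical in network theory (Bode, 1945). The constant in the exponent comes from estimates for Blaschke products due to Newman (1964) and Ganelius (1976). Katsamba and Lauga (2016) shape a response by joining parts that pull in opposite directions, and Zhang and Diller (2015) propel a strip through a programmed magnetization profile. What we add is an analytic bound that is uniform in the design, together with magnetization patterns that saturate it.

Section 2 sets up the model. Section 3 states the two theorems and proves first the obstruction and then the construction. Section 4 discusses their scope.

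## 2. Modeling

The swimmer consists of $N\ge2$ links of unit length. Link $j$ joins the nodes $j-1$ and $j$. It has centre $\mathbf x_j=(x_j,y_j)$, direction $\mathbf e_j=(\cos\theta_j,\sin\theta_j)$, parallel and perpendicular drag coefficients $\xi_j$ and $\eta_j$, and magnetic moment $M_j\mathbf e_j$. Consecutive links are joined by torsional springs of constant $K$. Magnetic interactions between links are neglected.

We fix $K\ge0$, $C_0>1$, $\xi\in[1/C_0,C_0]\setminus\{1\}$ and $\delta_0\in(0,1-1/C_0]$. A swimmer is called

- *admissible* if all $\xi_j,\eta_j,M_j$ lie in $[1/C_0,C_0]$;
- *patterned* if $\xi_j=\xi$, $\eta_j=1$ and $|M_j-1|\le\delta_0$ for all $j$.

Patterned swimmers are admissible. The letters $c,C$ denote positive constants depending only on $K,C_0,\xi,\delta_0$. In particular, they never depend on $N$.

### 2.1 Equations of motion

The field is $\mathbf H(t)=(1,\epsilon u(t))$, where the *waveform* $u$ is continuous and periodic with $|u|\le1$. The balance of forces and torques says that
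$$
\begin{aligned}
&\sum_{j=1}^N\Big[\xi_j(\dot{\mathbf x}_j\cdot\mathbf e_j)(\hat{\mathbf x}_j\cdot\mathbf e_j)+\eta_j(\dot{\mathbf x}_j\cdot\mathbf e_j^\perp)(\hat{\mathbf x}_j\cdot\mathbf e_j^\perp)+\frac{\eta_j}{12}\dot\theta_j\hat\theta_j\Big]\\
&\qquad+K\sum_{j=1}^{N-1}(\theta_{j+1}-\theta_j)(\hat\theta_{j+1}-\hat\theta_j)=\sum_{j=1}^NM_j(\mathbf H\cdot\mathbf e_j^\perp)\hat\theta_j
\end{aligned}\tag{1}
$$
for every virtual displacement $(\hat{\mathbf x}_j,\hat\theta_j)$ that keeps the links connected.

For $Z=(Z_0,\dots,Z_N)$, put $(DZ)_j=Z_j-Z_{j-1}$ and $(EZ)_j=(Z_j+Z_{j-1})/2$. Define real symmetric matrices $R,A$ and a vector $b$ by
$$
\begin{aligned}
Z\cdot RZ&=\sum_j\eta_j\Big[(EZ)_j^2+\tfrac1{12}(DZ)_j^2\Big],\qquad b\cdot Z=\sum_jM_j(DZ)_j,\\
Z\cdot AZ&=\sum_jM_j(DZ)_j^2+K\sum_j\big((DZ)_{j+1}-(DZ)_j\big)^2 .
\end{aligned}\tag{2}
$$
For complex vectors, the dot remains bilinear and $|Z|$ is the Hermitian norm. Admissible swimmers satisfy
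$$c|Z|^2\le\bar Z\cdot RZ\le C|Z|^2,\qquad c|DZ|^2\le\bar Z\cdot AZ\le C|DZ|^2.\tag{3}$$
The kernel of $A$ consists of the constant vectors, which are orthogonal to $b$. By (3) and the discrete Poincaré inequality, the nonzero eigenvalues of $R^{-1}A$ satisfy
$$cN^{-2}\le\lambda_1\le\dots\le\lambda_N\le\Lambda,$$
where $\Lambda$ depends only on $K$ and $C_0$.

### 2.2 The response function

Let $Y^\pm(\omega)=(A\pm i\omega R)^{-1}b$ and $w_j=(\eta_j-\xi_j)/\sum_l\xi_l$. The *response* of the swimmer is
$$V(\omega)=\frac{i\omega}4\sum_jw_j\Big[(DY^-)_j(EY^+)_j-(DY^+)_j(EY^-)_j\Big].\tag{4}$$
The bracket equals $Y^-_jY^+_{j-1}-Y^-_{j-1}Y^+_j$. The next statement is the $N$-link form of the expansion of Alouges et al. (2016).

**Proposition 1.** *Let $u$ have Fourier series $u_0+\sum_{k\ge1}u_k\sin(\omega_kt+\phi_k)$, with distinct $\omega_k>0$. For small $\epsilon$, the angles have an exponentially stable periodic motion near $0$. Along it, the mean velocity of the swimmer is $(\epsilon^2U(u),0)+O(\epsilon^3)$, where*
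$$U(u)=\sum_{k\ge1}u_k^2V(\omega_k),\qquad\sum_{k\ge1}u_k^2\le2.\tag{5}$$
*The remainder may depend on the swimmer and on $u$.*

*Proof.* Eliminating the translation from (1) gives a closed system for the angles. For $\epsilon=0$, its linearization at $0$ has the form $\dot\theta=-S_1^{-1}S_2\theta$ with $S_1,S_2$ positive definite. The implicit function theorem, applied to the period map, gives the stable periodic motion.

Linearizing (1) yields $\theta=\epsilon DY+O(\epsilon^2)$ and $\dot y=\epsilon E\dot Y+O(\epsilon^2)$, where $Y$ is a periodic solution of $R\dot Y+AY=ub$. The horizontal force balance is
$$\sum_j(\xi_j\cos^2\theta_j+\eta_j\sin^2\theta_j)\dot x_j=\sum_j(\eta_j-\xi_j)\sin\theta_j\cos\theta_j\,\dot y_j .$$
Since $\dot x_j-\dot x_l=O(\epsilon^2)$, it gives $\dot x_j=O(\epsilon^2)$, and then
$$\sum_j\xi_j\dot x_j=\epsilon^2\sum_j(\eta_j-\xi_j)(DY)_j(E\dot Y)_j+O(\epsilon^3).$$
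The vertical balance gives $\sum_j\eta_j\dot y_j=O(\epsilon^3)$. All links have the same mean velocity, so averaging and Parseval's identity prove the claim. ∎

Expanding $Y^\pm$ in eigenvectors and using the antisymmetry of (4), we find real numbers $c_{jl}$ such that
$$V(\omega)=\sum_{1\le j<l\le N}\frac{c_{jl}\,\omega^2}{(\lambda_j^2+\omega^2)(\lambda_l^2+\omega^2)}.\tag{6}$$
Thus $V$ is an even rational function, and it changes sign at most $N-2$ times on $(0,\infty)$.

**Remark 2.1.** The one reversal allowed for $N=3$ already occurs in the family of Alouges et al. (2016). Take $M_j=1$, $(\eta_j)=(2,1,1)$, $(\xi_j)=(1,\frac7{11},\frac7{11})$ and, at first, $K=0$. Then
$$
\begin{aligned}
Y^+&=\tfrac14(-5,-1,3,7)+\tfrac{i\omega}{96}(127,39,-101,-169)+O(\omega^2),&&\omega\to0,\\
Y^+&=\tfrac{3}{11i\omega}(-7,3,-4,13)-\tfrac{18}{121\omega^2}(64,-73,123,-155)+O(\omega^{-3}),&&\omega\to\infty .
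\end{aligned}
$$
For real $\omega$ we have $V=\frac\omega2\sum_jw_j\operatorname{Im}(\overline{Y^+_{j-1}}Y^+_j)$, and $(w_j)$ is a positive multiple of $(11,4,4)$. To leading order, the three imaginary parts form a positive multiple of $(-17,-4,50)$ as $\omega\to0$, and of $(-29,-7,89)$ as $\omega\to\infty$. The weighted sums are $-3$ and $9$, so $V$ changes sign. By continuity it also does for small $K>0$. The nonvanishing of the leading-order displacement therefore cannot be extended to all frequencies.

## 3. Steering by frequency with small oscillating fields

We measure the capacity of frequency control by two numbers.

- The *reversal speed* $r_n$ is the supremum of the $v$ for which there are an admissible swimmer and frequencies $0<\omega_0<\dots<\omega_n$ such that the values $V(\omega_k)$ alternate in sign and have modulus at least $v$.
- The *selective speed* $s_n$ is the supremum of the $v$ for which there are $n$ admissible swimmers such that every vector of $[-v,v]^n$ equals $(U_1(u),\dots,U_n(u))$ for some waveform $u$. The swimmers are assumed not to interact.

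Neither definition restricts the frequencies that may be used.

**Theorem 1.** *For all $n\ge1$,*
$$c\,n^{-51}e^{-\pi\sqrt{n/2}}\le r_n,\ s_n\le C\,n\,e^{-\pi\sqrt{n/2}}.$$
*The lower bounds hold with patterned swimmers. If only swimmers with at most $N$ links are allowed, both quantities are also at most $Cn\,e^{-cn/\log N}$.*

Let $\Pi=\{\operatorname{Re}z>0\}$, with principal branches for all powers. Given distinct $\omega_1,\dots,\omega_n>0$, let $\mathcal P\subset\mathbb R^n$ be the set of vectors $(\sqrt{\omega_k}\,g(\omega_k))_k$, where $g$ is holomorphic on $\Pi$, real on $(0,\infty)$, and bounded by $1$. This set is convex and symmetric. By Pick's theorem, which we do not otherwise use, $v\in\mathcal P$ exactly when the matrix
$$\left(\frac{1-v_kv_l/\sqrt{\omega_k\omega_l}}{\omega_k+\omega_l}\right)_{k,l}$$
is positive semidefinite.

**Theorem 2.** *(a) Every admissible swimmer satisfies $(V(\omega_k))_k\in Cn^4\,\mathcal P$.*

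*(b) If $\max_k\omega_k\le cn^{-7}$, every vector of $cn^{-44}\,\mathcal P$ is a limit of vectors $(V(\omega_k))_k$ of patterned swimmers.*

### 3.1 An analyticity obstruction

Write $\chi(z)=|\operatorname{Re}z|/|z|$ and $\|Z\|_\omega^2=|\omega||Z|^2+|DZ|^2$.

**Lemma 1.** *Consider an admissible swimmer and $\omega\in\Pi$. If $(A\pm i\omega R)Y=F$ and $|F\cdot Z|\le L\|Z\|_\omega$ for all $Z$, then*
$$\|Y\|_\omega\le CL/\chi(\omega).\tag{7}$$
*Moreover,*
$$|V(\omega)|\le C|\omega|^{1/2}/\chi(\omega),\tag{8}$$
*and $|V(\omega)|\le C$ for every complex $\omega$ with $|\omega|\ge2\Lambda$ or $|\omega|\le\lambda_1/2$.*

*Proof.* Let $\alpha_\pm=\frac12\arg(\pm i\omega)$. Then $\cos\alpha_+\cos\alpha_-=\chi(\omega)/2$, so each cosine is at least $\chi(\omega)/2$. Multiply the identity $\bar Y\cdot(A\pm i\omega R)Y=F\cdot\bar Y$ by $e^{-i\alpha_\pm}$ and take real parts. With (3), this gives $\|Y\|_\omega\le CL/\cos\alpha_\pm$, and hence (7).

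For $F=b$ we can take $L=C\sqrt N$. Since $|w_j|\le C/N$, formula (4) gives
$$|V(\omega)|\le CN^{-1}|\omega|^{1/2}\|Y^+\|_\omega\|Y^-\|_\omega,\tag{9}$$
and (8) follows from the identity for $\cos\alpha_+\cos\alpha_-$.

If $|\omega|\ge2\Lambda$, then $|\bar Y\cdot(A\pm i\omega R)Y|\ge c|\omega||Y|^2$. Hence $|Y^\pm|\le C\sqrt N/|\omega|$ and $|V|\le C/|\omega|$.

If $0<|\omega|\le\lambda_1/2$, we use that $Y=Y^\pm$ is $R$-orthogonal to the constants. This gives $|\omega|\bar Y\cdot RY\le\frac12\bar Y\cdot AY$, so $|\bar Y\cdot(A\pm i\omega R)Y|\ge c\|Y\|_\omega^2$. Then (9) gives $|V|\le C|\omega|^{1/2}\le C$. ∎

We shall compare responses with Blaschke products
$$B(z)=\prod_k\frac{z-z_k}{z+z_k}$$
having at most $n$ zeros $z_k$, all positive. To such a product we attach the open set
$$G=\Big\{z\in\Pi:\ \chi(z)>\tfrac1{8n},\ \text{ and }\ \tfrac1{8n}<\tfrac{|z|}{z_k}<8n\text{ for some }k\Big\}$$
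and its positively oriented boundary $\Gamma$. For nonzero $z\in\overline\Pi\setminus G$ and every $k$,
$$1-\Big|\frac{z-z_k}{z+z_k}\Big|^2=\frac{4z_k\operatorname{Re}z}{|z+z_k|^2}\le4\chi(z)\min\Big(\frac{|z|}{z_k},\frac{z_k}{|z|}\Big)\le\frac1{2n}.$$
Since $G$ is a union of at most $n$ annular sectors, we obtain
$$|B|^2\ge\tfrac12\ \text{ on }\overline\Pi\setminus G,\qquad\chi\ge\tfrac1{8n}\ \text{ on }\Gamma,\qquad\int_\Gamma\frac{|dz|}{|z|}\le Cn^2.\tag{10}$$

**Lemma 2.** *Let $B$ have $n-1$ zeros. Let $f,f_1,\dots,f_n$ be holomorphic on $\Pi$, real on $(0,\infty)$, and bounded in modulus by $1/\chi$.*

*(i) If $f$ alternates in sign at $0<t_0<\dots<t_n$, then $|f(t_k)|\le16n|B(t_k)|$ for some $k$.*

*(ii) There are real $a_l$ with $\sum_l|a_l|=1$ such that $|\sum_la_lf_l(t)|\le16n|B(t)|$ for all $t>0$.*

*Proof.* (i) Take a truncated sector $\{z\in\Pi:\chi(z)>\frac1{8n},\ r<|z|<1/r\}$ containing $G$ and the points $t_k$. On its boundary, $|f|\le8n<16n|B|$. By Rouché's theorem, $f-16nB$ has exactly $n-1$ zeros inside. If the conclusion failed, this function would alternate in sign at the $t_k$ and have at least $n$ zeros.

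(ii) Choose the $a_l$ so that $\sum_la_lf_l$ vanishes at the zeros of $B$, with multiplicity. These are $n-1$ real linear conditions. The quotient by $B$ is holomorphic and bounded by $16n$ on $\Gamma$, hence on $G$. At positive points outside $G$ it is bounded by $2$. ∎

We recall the following estimate, which is the case $r=1/2$ of Theorem 2.6 in Tanaka, Okayama and Sugihara (2016).

**Lemma 3** (Ganelius). *For every $m\ge0$ there is a product $B$ with $m$ positive zeros such that*
$$\max_{0\le t\le1}\sqrt t\,|B(t)|\le Ce^{-\pi\sqrt{m/2}},$$
*with an absolute constant $C$.*

*Proof of the upper bounds in Theorem 1.* We first compress the frequency axis. Set
$$\zeta^2=\frac{\omega^2}{\omega^2+9\Lambda^2},$$
so that $\omega\in(0,\infty)$ corresponds increasingly to $\zeta\in(0,1)$. By (6), $V$ is an even rational function of $\zeta$ with purely imaginary poles. We claim that
$$|V|\le C\min(1,|\zeta|^{1/2})/\chi(\zeta).\tag{11}$$
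If $|\omega|\ge2\Lambda$, then $|\zeta|^2\ge4/13$ and $|V|\le C$. On the disc $|\omega|\le2\Lambda$, the map $\omega\mapsto\zeta=\omega(\omega^2+9\Lambda^2)^{-1/2}$ has bounded derivative, preserves the imaginary axis, and satisfies $c|\omega|\le|\zeta|\le C|\omega|$. Hence $\chi(\zeta)\le C\chi(\omega)$ there, and (8) gives (11).

Lemma 2 therefore applies to $V/(C\sqrt\zeta)$, regarded as a function of $\zeta$. Take $B$ from Lemma 3 with $m=n-1$. Part (i) gives the bound on $r_n$.

For any $n$ admissible swimmers, part (ii) and (5) give numbers $a_l$, with $\sum_l|a_l|=1$, such that
$$\Big|\sum_la_lU_l(u)\Big|\le Cn\,e^{-\pi\sqrt{n/2}}\quad\text{for every waveform }u.\tag{12}$$
Requiring $U_l(u)=v\operatorname{sign}a_l$ gives the bound on $s_n$.

Now suppose that there are at most $N$ links. By Lemma 1 there is $\zeta_0=cN^{-2}<1$ such that $|V|\le C$ for $|\zeta|\le3\zeta_0$. Put $y^2=\zeta^2+\zeta_0^2$. For $|\zeta|\ge3\zeta_0$, the map $y=\zeta(1+\zeta_0^2/\zeta^2)^{1/2}$ has the three properties used above, with absolute constants. Integrating its derivative along a circular arc from the imaginary axis gives $\chi(y)\le C\chi(\zeta)$.

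Thus $V$ is holomorphic in $y\in\Pi$ and $|V|\le C/\chi(y)$. Positive frequencies correspond to points $y\in[\zeta_0,2]$. Distribute the $n-1$ zeros of $B$ as evenly as possible among the $O(\log N)$ powers of $2$ in this interval. Every point of the interval is within a factor $2$ of one of them, and the corresponding factors of $B$ have modulus at most $1/3$ there. So $|B|\le Ce^{-cn/\log N}$ on $[\zeta_0,2]$, and Lemma 2 applied to $V/C$ concludes as before. ∎

*Proof of Theorem 2(a).* Let $f=V/\sqrt\omega$, and let $B$ have the zeros $\omega_1,\dots,\omega_n$. The real rational function
$$g(z)=B(z)\sum_k\frac{f(\omega_k)}{B'(\omega_k)(z-\omega_k)}$$
is holomorphic on $\overline\Pi$, vanishes at infinity, and agrees with $f$ at each $\omega_k$. For imaginary $z$, the residue theorem gives
$$g(z)=\frac{B(z)}{2\pi i}\int_\Gamma\frac{f(\omega)\,d\omega}{B(\omega)(z-\omega)}.$$
On $\Gamma$ we have $|f|\le Cn$ and $|z-\omega|\ge|\omega|/(8n)$. By (10), $|g|\le Cn^4$ on the imaginary axis, and hence on $\Pi$. ∎

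### 3.2 Weakly modulated magnetization

The building blocks are periodic patterns of magnetization. A *pattern* of period $P$ is a sequence $(M_j)_{j\in\mathbb Z/P\mathbb Z}$ with $|M_j-1|\le\delta_0$. We define its response by (2) and (4), with all indices taken modulo $P$, with $\eta_j=1$, and with
$$w_j=w/P,\qquad w=(1-\xi)/\xi\ne0 .$$
It describes an infinite, nearly straight, periodic filament. The estimates (3), (7) and (9) hold for patterns with the same proofs, with $P$ in place of $N$.

**Lemma 4.** *On any finite set of positive frequencies, every convex combination of responses of patterns is a limit of responses of patterned swimmers.*

*Proof.* It suffices to treat patterns with responses $V_l$ and positive rational weights $p_l$. Build a swimmer of $N$ links from consecutive blocks, where block $l$ has $p_lN$ links and consists of whole periods of pattern $l$.

Fix $\omega>0$. Let $Z^\pm$ coincide on each block with the periodic solution of that pattern, taking either value at a junction. The residual $(A\pm i\omega R)Z^\pm-b$ vanishes except at a bounded number of nodes near the ends and the junctions. At those nodes it is bounded independently of $N$.

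By (7), $|Y^\pm-Z^\pm|=O(1)$, whereas $|Z^\pm|=O(\sqrt N)$. Formula (4) then gives $V(\omega)=\sum_lp_lV_l(\omega)+O(N^{-1/2})$. Here the constants depend on $\omega$ and on the patterns. ∎

We next construct patterns whose response is close to a single bump at a chosen frequency $\lambda$. Put
$$\psi(z)=\frac z{1+z^2},\qquad\varphi_\lambda(\omega)=\frac{\psi(\omega/\lambda)^2}{\sqrt{\omega/\lambda}}=\frac{\lambda^{5/2}\omega^{3/2}}{(\lambda^2+\omega^2)^2}.$$
It is essential that the error estimate below holds at complex frequencies and is uniform in $\lambda$.

**Proposition 2.** *Let $\tau=1/\nu$, where $\nu\ge C$ is an integer, and let $0<\lambda\le\tau$. For each choice of sign there is a pattern whose response satisfies*
$$\Big|\frac{V(\omega)}{\sqrt\omega}\pm\frac w4\tau^7\varphi_\lambda(\omega)\Big|\le\frac{C\tau^8}{\chi(\omega)^4}\qquad\text{for all }\omega\in\Pi.$$

*Proof.* Take $P=\lceil2\pi\nu/\sqrt\lambda\rceil$ and three wave numbers with zero sum,
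$$(\kappa_1,\kappa_2,\kappa_3)=\frac{2\pi}P(\nu,-\nu-1,1).$$
The pattern is
$$M_j=1+\delta\mu_j,\qquad\mu_j=\sin\kappa_1j+\sin\kappa_2j+\sin\kappa_3j,$$
and at the end we shall set $\delta=\pm\tau^2$. Identifying $\mu$ with a diagonal matrix where needed, we have
$$A=A_0+\delta D^T\mu D,\qquad b=\delta D^T\mu .$$
The matrices $A_0,R,D$ are circulant. We write $\chi=\chi(\omega)$.

*Step 1: the response is cubic in $\delta$.* Let $\langle Y,Z\rangle=P^{-1}Y\cdot Z$ and $(\partial Z)_j=(Z_{j+1}-Z_{j-1})/2$. Define $X$ and $W$ by $Y^\pm=X\pm iW$. Since $\partial$ is antisymmetric, (4) becomes
$$V=-\frac{i\omega w}2\langle Y^-,\partial Y^+\rangle=\omega w\langle X,\partial W\rangle .$$
Subtracting the equations for $Y^+$ and $Y^-$ gives $\omega RX=-AW$. Thus $V=-w\langle AW,JW\rangle$, where $J=R^{-1}\partial$. Circulant matrices commute, so $A_0J$ is antisymmetric and contributes nothing. We are left with the exact identity
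$$V=-w\delta\,\langle\mu DW,JDW\rangle.\tag{13}$$
Since $W=O(\delta)$, the Taylor series of $V$ in $\delta$ begins with a term $\delta^3V_3$.

*Step 2: the remainder.* Apply (7) to the uniform pattern. The operators $(A_0\pm i\omega R)^{-1}D^T\mu D$ have norm at most $C/\chi$ for $\|\cdot\|_\omega$. By a Neumann series, $Y^\pm$ is holomorphic in $\delta$ on a complex disc $|\delta|\le c_1\chi$, and there
$$\|Y^\pm\|_\omega\le C\sqrt P\,|\delta|/\chi.\tag{14}$$
By (9), $|V|\le C|\omega|^{1/2}$ on this disc. Cauchy's estimates give $|V_3|\le C|\omega|^{1/2}\chi^{-3}$ and, for $|\delta|\le c_1\chi/2$,
$$|V-\delta^3V_3|\le C|\omega|^{1/2}|\delta|^4\chi^{-4}.\tag{15}$$

For real $\delta$ with $c_1\chi/2<|\delta|\le\delta_0/3$, estimate (14) follows directly from (7), so $|V|\le C|\omega|^{1/2}(\delta/\chi)^2$. Since $|\delta|/\chi$ is now bounded below, (15) holds in this range too.

*Step 3: the cubic term.* At wave number $\kappa$, the symbols of $D^TD$, $R$ and $A_0$ are
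$$\sigma=4\sin^2(\kappa/2),\qquad\rho=1-\sigma/6,\qquad\sigma(1+K\sigma).$$
Put
$$\gamma(\kappa)=\frac{\sigma(1+K\sigma)}\rho,\qquad d(\kappa)=\frac{\sin\kappa}\rho,\qquad h(\kappa)=\frac{\psi(\omega/\gamma(\kappa))}{1+K\sigma},$$
and let $d_p,h_p$ be the values at $\kappa_p$. To first order in $\delta$, the vector $DY^\pm$ is obtained from $\delta\mu$ by the multiplier $(1+K\sigma)^{-1}\gamma/(\gamma\pm i\omega)$. Therefore
$$(DW)_j=-\delta\sum_ph_p\sin\kappa_pj+O(\delta^2),\qquad J(\sin\kappa_pj)=d_p\cos\kappa_pj .$$

The mean over $j$ of $\sin\kappa_pj\,\sin\kappa_qj\,\cos\kappa_rj$ is $-1/4$ when $p,q,r$ are distinct. It is $0$ otherwise, because $\nu\ge3$ and $P>3(\nu+1)$. Hence (13) gives $V_3=\frac w4S$, where $S=\sum_{q<r}h_qh_r(d_q+d_r)$. We regroup this sum as
$$S=h_1h_2(d_1+d_2)+h_3\big[(h_1-h_2)d_1+h_2(d_1+d_2)+(h_1+h_2)d_3\big].\tag{16}$$

*Step 4: separation of scales.* For $z\in\Pi$, put $m(z)=\min(|z|,1/|z|)$. From $|z+1/z|\ge\chi(z)(|z|+1/|z|)$ we get
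$$|\psi(z)|\le m(z)/\chi(z),\qquad|z\psi'(z)|\le m(z)/\chi(z)^2 .$$
By the choice of $P$, both $\kappa_1$ and $-\kappa_2$ equal $\sqrt\lambda(1+O(\tau))$, and $\kappa_3=\tau\sqrt\lambda(1+O(\tau))$. Also $\gamma(\kappa)=\kappa^2(1+O(\kappa^2))$, $d'(\kappa)=1+O(\kappa^2)$, and $\kappa_p^2=O(\tau)$. With $z=\omega/\lambda$, it follows that
$$d_1=O(\sqrt\lambda),\qquad d_3=O(\tau\sqrt\lambda),\qquad d_1+d_2=-\tau\sqrt\lambda\,(1+O(\tau)),$$
$$|h_p|\le\frac{Cm(z)}\chi,\quad|h_p-\psi(z)|\le\frac{C\tau m(z)}{\chi^2}\quad(p=1,2),\qquad|h_3|\le\frac{Cm(z/\tau^2)}\chi .$$

Substituting in (16),
$$\big|S+\tau\sqrt\lambda\,\psi(z)^2\big|\le C\tau\sqrt\lambda\,\chi^{-3}\big[\tau m(z)^2+m(z)m(z/\tau^2)\big].$$
We have $m(z)^2\le|z|^{1/2}$, $m(z)\le|z|$ and $m(z/\tau^2)\le\tau|z|^{-1/2}$. So the bracket is at most $2\tau|z|^{1/2}$, and
$$\Big|\frac{V_3}{\sqrt\omega}+\frac w4\tau\varphi_\lambda\Big|\le C\tau^2\chi^{-3}.$$
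Together with (15) for $\delta=\pm\tau^2$, this proves the proposition. ∎

### 3.3 Prescribing the response

The error in Proposition 2 will be only polynomially small in $n$, while the velocities to be prescribed are of order $e^{-\pi\sqrt{n/2}}$. We therefore argue by duality. The next lemma shows that a linear functional which is small on all the bumps is also small on the errors.

**Lemma 5.** *Let $\ell(f)=\sum_{k=1}^na_kf(\omega_k)$, with distinct $\omega_k>0$ and real $a_k$ not all zero. There is $\lambda\in(0,16n\max_k\omega_k]$ such that*
$$|\ell(f)|\le Cn^{p+2}\,|\ell(\varphi_\lambda)|$$
*for $p\in\{0,4\}$ and every holomorphic $f$ on $\Pi$ with $|f|\le\chi^{-p}$.*

*Proof.* Consider the even rational functions
$$Q_s(z)=\sum_k\frac{a_k\omega_k^{3/2}}{(\omega_k^2-z^2)^s},\qquad s=1,2.$$
The function $F(\lambda)=\ell(\varphi_\lambda)=\lambda^{5/2}Q_2(i\lambda)$ is not identically zero, and it tends to $0$ at $0$ and at infinity. Let $F_*>0$ be the maximum of $|F|$ on $(0,\infty)$. Since $\frac d{d\lambda}Q_1(i\lambda)=-2\lambda^{-3/2}F(\lambda)$, integration from infinity gives $|Q_1(i\lambda)|\le4F_*\lambda^{-1/2}$.

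Let $B$ have the zeros $\omega_1,\dots,\omega_n$. The functions $z^{1/2}Q_1B$ and $z^{5/2}Q_2B^2$ are holomorphic on $\Pi$, continuous on $\overline\Pi$, and vanish at infinity. The maximum principle gives
$$|z^{1/2}Q_1B|\le4F_*,\qquad|z^{5/2}Q_2B^2|\le F_*\qquad\text{on }\overline\Pi.\tag{17}$$
By the residue theorem,
$$\ell(f)=-\frac1{\pi i}\int_\Gamma z^{1/2}Q_1(z)f(z)\,\frac{dz}z .$$
Hence (10) and (17) give $|\ell(f)|\le Cn^{p+2}F_*$.

It remains to locate the maximum of $|F|$. Let $r=8n\max_k\omega_k$. By (10), (17) and evenness, $|Q_2|\le2F_*r^{-5/2}$ on the circle $|z|=r$. The function $z^4Q_2$ is holomorphic outside this circle, including at infinity. Hence $|F(\lambda)|\le2F_*(r/\lambda)^{3/2}<F_*$ for $\lambda\ge2r$, and the maximum is attained in $(0,2r)$. ∎

*Proof of Theorem 2(b).* Take $\tau=1/\lceil C_1n^6\rceil$, with $C_1$ a large constant. Given a nonzero functional $\ell$ as above, choose $\lambda$ by Lemma 5. If the constant in the hypothesis $\max_k\omega_k\le cn^{-7}$ is small enough, then $\lambda\le\tau$.

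Use Proposition 2 with the favourable sign, and apply Lemma 5 with $p=4$ to its error term, which is holomorphic on $\Pi$. For $C_1$ large, this gives a pattern with
$$\ell(V/\sqrt\omega)\ge\Big(\frac{|w|}4\tau^7-Cn^6\tau^8\Big)|\ell(\varphi_\lambda)|\ge cn^{-42}|\ell(\varphi_\lambda)| .$$
By Lemma 5 with $p=0$, the right-hand side is at least $cn^{-44}|\ell(g)|$ for every holomorphic $g$ on $\Pi$ with $|g|\le1$.

Consequently, no hyperplane strictly separates a point of $cn^{-44}\mathcal P$ from the vectors $(V(\omega_k))_k$ of patterns. So $cn^{-44}\mathcal P$ lies in their closed convex hull, and Lemma 4 concludes. ∎

*Proof of the lower bounds in Theorem 1.* We start with an averaging argument of Newman (1964). For every $a>0$,
$$\int_0^\infty\log\Big|\frac{t-a}{t+a}\Big|\,\frac{dt}t=-\frac{\pi^2}2,$$
and the integrand is nonpositive. If $B$ has $n$ positive zeros, the mean of $\log(\sqrt t\,|B(t)|)$ over $[e^{-T},1]$, for the measure $dt/t$, is therefore at least $-T/4-n\pi^2/(2T)$. Taking $T=\pi\sqrt{2n}$ gives
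$$\max_{0\le t\le1}\sqrt t\,|B(t)|\ge e^{-\pi\sqrt{n/2}}.\tag{18}$$

Choose $0<t_0<\dots<t_n\le1$ maximizing
$$\prod_k\sqrt{t_k}\ \prod_{k<l}\frac{|t_k-t_l|}{t_k+t_l}.$$
Let $B_k$ have the zeros $t_l$, $l\ne k$. Then $t_k$ maximizes $\sqrt t\,|B_k(t)|$ on $[0,1]$, so (18) gives $\sqrt{t_k}\,|B_k(t_k)|\ge e^{-\pi\sqrt{n/2}}$. At the cost of a factor $2$, we perturb the $t_k$ to rational numbers in $(0,1]$.

Set $\omega_k=\omega_*t_k$, where $\omega_*$ is rational, comparable to $n^{-7}$, and small enough for Theorem 2(b) to apply with $n+1$ frequencies. The functions $\pm B_k(\omega/\omega_*)$ show that $\mathcal P$ contains a segment of half-length $\frac12\sqrt{\omega_*}\,e^{-\pi\sqrt{n/2}}$ on each coordinate axis. By convexity, it contains a cube whose half-side is $n+1$ times smaller.

By Theorem 2(b), patterned swimmers therefore approximate every vector of $[-v,v]^{n+1}$, where
$$v=cn^{-49}e^{-\pi\sqrt{n/2}}.$$
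Approximating $((-1)^kv)_k$ gives $r_n\ge v/2$.

For $s_n$, consider the simplex in $\mathbb R^n$ whose vertices are $-v(1,\dots,1)$ and $v$ times the $n$ coordinate vectors. A point $y$ has barycentric coordinates
$$p_0=\frac{1-\sum_ly_l/v}{n+1},\qquad p_l=p_0+y_l/v .$$
They are all positive on the cube $\max_l|y_l|\le v/(4n)$, so this cube lies in the interior of the simplex.

Choose $n$ patterned swimmers such that the $n+1$ vectors $(V_1(\omega_k),\dots,V_n(\omega_k))$ are close enough to these vertices for their convex hull still to contain the cube. Given $y$ in the cube, write $y_l=\sum_kp_k'V_l(\omega_k)$ with $p'_k\ge0$ and $\sum_kp'_k=1$, and put
$$u(t)=\sum_{k=0}^n\sqrt{\frac{p'_k}{n+1}}\,\sin\omega_kt .$$
This function is periodic because the $\omega_k$ are rational, and $|u|\le1$ by the Cauchy–Schwarz inequality. By (5), $U_l(u)=y_l/(n+1)$. Hence
$$s_n\ge\frac v{4n(n+1)}\ge cn^{-51}e^{-\pi\sqrt{n/2}}.\qquad∎$$

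## 4. Discussion

Between two consecutive reversals, both the speed and the distance travelled per period have a local maximum at leading order. An $N$-link swimmer can thus have arbitrarily many locally optimal frequencies if $N$ is large. No head is needed, and the magnetization can be as close to uniform as one wishes.

The construction uses very long swimmers, and this cannot be avoided. By the last assertion of Theorem 1, swimmers that reach the rate $e^{-\pi\sqrt{n/2}}$ up to a fixed power of $n$ need $\log N$ to be at least of order $\sqrt n$. For $n$ admissible three-link swimmers, the selective speed is exponentially small in $n$.

The results concern the limit $\epsilon\to0$ for fixed swimmers, with the longitudinal field held at $1$. We do not estimate how small $\epsilon$ must be. We make no claim for finite amplitudes, for a variable longitudinal field, or for magnetic moments of both signs.

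The upper bounds cover swimmers with equal magnetic moments and unequal drag coefficients, but our construction does not determine the best rate in that subclass. Finally, the powers of $n$ have not been optimized. The lower bounds identify the asymptotic rate and are not practical estimates for small $n$.

## 5. Conclusion

At leading order in a small oscillating field, the velocity of an admissible magneto-elastic swimmer is a holomorphic function of the frequency, with a bound independent of the design. At sufficiently low frequencies and up to polynomial factors, this is the only constraint, because weak modulations of the magnetization produce everything it allows. As a result, the best speed for $n$ reversals, or for independent control of $n$ non-interacting swimmers, is $\exp(-\pi\sqrt{n/2}+O(\log n))$.
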